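\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Fej}{\mathcal{F}}
\newcommand{\VP}{\mathcal{V}}
\newcommand{\Per}{\mathcal{I}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\op}{{\rm op}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sh}{\widehat{\Sigma}}

\begin{document}

\title{\textbf{On the Sample Complexity of Learning Graphical Models of Stationary Time Series}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how long one must observe a stationary Gaussian time series in order to recover its conditional independence graph.
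For $N$ variables, edge strength $\kappa$ and a well-conditioned spectral density of smoothness $\beta>1/4$, we show that order $\kappa^{-2}\log N+\kappa^{-2-1/(2\beta)}\sqrt{\log N}$ consecutive samples are sufficient.
We prove a matching information-theoretic lower bound.
The rate does not depend on the node degree, and no incoherence condition is needed.
For $\beta\leq 1/4$ a third term appears, which we determine up to a factor $\log(1/\kappa)$.
We also give a polynomial-time method that attains the same upper bound unless $N$ is exponentially large in a power of $1/\kappa$.
\end{abstract}

\section{Introduction}

The conditional independence graph of a multivariate time series records which pairs of signals remain dependent once all the other signals are known.
It is a common description of connectivity in brain imaging, where the data consist of one short recording of many correlated signals.
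For independent Gaussian samples, the number of observations needed to recover such a graph has been studied closely, cf., \citep{Wang10,Ravikumar11}.
For a time series, an edge is a whole function of frequency, and it can be weak at every single frequency.

\citet{Hannak14} asked for the information-theoretic limits of this problem when the spectral density is only known to be smooth.
They proved a lower bound of order $\kappa^{-2}\log N$ for $N$ variables and edge strength $\kappa$, and showed that it is attained on a subclass of processes.
To our knowledge, the optimal sample size over a full smoothness class has remained unknown.
The available guarantees first estimate the spectrum to within the edge strength.
This takes order $\kappa^{-2-1/\beta}$ samples for smoothness $\beta$, before any factor that depends on the degree or on $N$.

In this paper, we settle the question with the multi-task principle of \citet{Honorio12}.
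When many Gaussian graphical models share a support, an edge should be judged by one norm of its weights across the tasks, whatever their signs.
Here the tasks are frequencies, as in \citep{Jung14,Jung15}.
Our departure is to estimate this norm directly, without estimating the individual tasks accurately.

Our contributions are as follows.
First, we show that for $\beta>1/4$ the graph is recovered from a single trajectory whose length is of order:
\begin{align}\label{eq:rate}
\frac{\log N}{\kappa^2}+\frac{\sqrt{\log N}}{\kappa^{2+1/(2\beta)}} \; .
\end{align}
For a Lipschitz spectrum, the dependence on the edge strength improves from $\kappa^{-3}$ to $\kappa^{-5/2}$.
Second, we show that no algorithm does better, even on graphs of degree one.
Since Eq.~\eqref{eq:rate} holds for every degree, the densest admissible graphs are no harder than a single edge, up to constants.
Third, we give a polynomial-time method that loses only a factor $\log(1/\kappa)$, and only in the first term.

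Section \ref{sec:background} reviews graphical models for time series, and Section \ref{sec:prelims} states the problem.
Section \ref{sec:consistency} contains the estimator and the upper and lower bounds.
Section \ref{sec:greedy} contains the polynomial-time method.
Section \ref{sec:conclusions} lists what remains open.

\section{Background}\label{sec:background}

\begin{table}
\begin{center}
\begin{footnotesize}
\begin{tabular}{p{0.9in}p{4.2in}}
\hline
\textbf{Notation} & \textbf{Description} \\
\hline
$\|\cdot\|$, $\|\cdot\|_\op$ & Euclidean norm of a vector, matrix or finite sequence; spectral norm \\
$\int$ & average over the frequency $\theta\in[-\pi,\pi]$ \\
$F[h]$ & Fourier coefficient of a matrix function $F(\theta)=\sum_h F[h]e^{-\ii h\theta}$ \\
$\|F\|_{L^2}$, $\|F\|_\infty$ & $(\int\|F(\theta)\|^2)^{1/2}$ and $\sup_\theta\|F(\theta)\|_\op$ \\
$\Err_L(F)$ & minimum of $\|F-Q\|_\infty$ over trigonometric polynomials $Q$ of degree $\leq L$ \\
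$\Fej_L F$ & Fej\'er mean, with coefficients $\max(0,1-|h|/L)F[h]$ \\
$\VP_L F$ & de la Vall\'ee Poussin mean, i.e., $2\Fej_{2L}F-\Fej_LF$ \\
$F*x$ & filtered sequence, i.e., $(F*x)(t)=\sum_h F[h]x(t-h)$ \\
$\Per(x,y)$ & cross-periodogram $\hat x(\theta)\hat y(\theta)^*$, where $\hat x(\theta)=\sum_t x(t)e^{-\ii t\theta}$ \\
$[x]_L$ & maximum of $\|a*x\|$ over complex row filters $a$ of degree $\leq L$ with $\|a\|_{L^2}\leq 1$ \\
\hline
\end{tabular}
\end{footnotesize}
\end{center}
\caption{Norms and operators. The norm $[x]_L$ is the spectral norm of the matrix of lagged copies of $x$.}
\label{tab:notation}
\end{table}

Table \ref{tab:notation} collects our notation.
Let $x(t)\in\R^N$ be a zero-mean stationary Gaussian process.
Its \emph{spectral density} $\Sigma(\theta)$ has coefficients $\Sigma[h]=\E[x(t+h)x(t)^{\rm T}]$.
Let $\Omega(\theta)=\Sigma(\theta)^{-1}$ have entries $\omega_{ij}(\theta)$.
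The signals $i$ and $j$ are conditionally independent given the others exactly when $\omega_{ij}\equiv 0$ \citep{Dahlhaus00}.
Thus, the graph is the support union of the precision matrices $\Omega(\theta)$.

Many methods are available for estimating the graph or the function $\Omega$:
score-based search \citep{Bach04},
regularized autoregression \citep{Songsiri10},
multi-task regression \citep{Jung14,Jung15},
group graphical lasso \citep{Jung15b,Tugnait22} and
sparse inversion of a smoothed periodogram \citep{Fiecas19,Deb24}.
See \citep{Wang26,Deb26} for recent work on estimation and debiased inference.
\citet{Tran20} analyze exhaustive search in a model of independent blocks of i.i.d.\ samples, with blocks longer than the degree.
A stationary process follows that model only approximately.

Several of our ingredients come from other problems.
The exponent $2+1/(2\beta)$ and the mixture method for lower bounds are classical in nonparametric testing \citep{Ingster03}.
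Square-root gains from pooling are known for selection in Gaussian sequence models \citep{Kolar11,Butucea17} and for edge tests across independent networks \citep{Ren19}.
Tests based on an integrated squared cross-spectrum are known in fixed dimension \citep{Hong96,Eichler08}.
We also use sample splitting for quadratic functionals \citep{Bickel88}, higher-order bias corrections \citep{Robins08}, and two undersmoothed nuisance estimates fitted on separate samples \citep{Newey18}.

\section{Preliminaries}\label{sec:prelims}

In this section, we define the class of processes and the quantities that we estimate.
Fix $\beta>0$, $\mu>0$ and $\Lambda\geq 2$.
Throughout, $c$ and $C$ are positive constants that depend only on these three numbers and may change from line to line.

\begin{assumption}\label{asm:spectrum}
The eigenvalues of $\Sigma(\theta)$ lie in $[1/\Lambda,\Lambda]$ for all $\theta$, and $\Err_L(\Sigma)\leq\mu L^{-\beta}$ for all $L\geq 1$.
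\end{assumption}

\begin{assumption}\label{asm:edges}
Every node has at most $d$ neighbors, and $\|\omega_{ij}\|_{L^2}\geq\kappa$ for every edge $(i,j)$.
\end{assumption}

The smoothness condition defines a H\"older--Zygmund ball in the spectral norm.
It holds, for instance, if $\sum_h|h|^\beta\|\Sigma[h]\|_\op\leq\mu$.
The edge strength is the $\ell_2$ group norm of \citet{Honorio12} over a continuum of tasks, and it agrees with that of \citet{Jung15} up to a factor $\Lambda$.
Since $\sum_j\|\omega_{ij}\|_{L^2}^2\leq\Lambda^2$, no node has more than $\Lambda^2/\kappa^2$ neighbors.
We therefore assume $1\leq d\leq\Lambda^2/\kappa^2$, and the largest choice imposes no restriction.

We observe $x(1),\dots,x(T)$ and wish to recover the graph with probability at least $1-\delta$.
The parameters of the class are known.
We always assume $N\geq 2$, $\delta\leq 1/4$ and $\kappa\leq\kappa_0$, where $\kappa_0=\min(1/4,\mu 2^{-\beta-1})$.

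Fix a node $i$ with neighborhood $\Nb$, and a candidate neighborhood $S$ with $i\notin S$.
Define:
\begin{align}\label{eq:coef}
A=S\cup\{i\} \; , \quad \Theta=(\Sigma_{AA})^{-1} \; , \quad B=\Sigma_{\cdot A}\Theta \; , \quad b_j(S)=\|B_{ji}\|_{L^2}\text{\ \ for\ \ }j\notin A \; .
\end{align}
The function $B_{ji}$ is the coefficient of signal $i$ in the regression of signal $j$ on the signals in $A$.
All the $b_j(S)$ vanish when $S\supseteq\Nb$.
If $S$ misses $m$ neighbors, the sum of their $b_j(S)^2$ is at least $12m\tau$ (Lemma \ref{lem:population}), where:
\begin{align*}
\tau=\kappa^2/(12\Lambda^2) \; .
\end{align*}

\section{Consistency Analysis}\label{sec:consistency}

In this section, we estimate the group norms in Eq.~\eqref{eq:coef}, use them to recover the graph, and show that the resulting rate is optimal.

The main obstacle is the degree.
An edge may only become visible after $\kappa^{-1/\beta}$ lags, and a node may have order $\kappa^{-2}$ neighbors.
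Adjusting for all those neighbors at all those lags can involve more coefficients than we have samples.
We therefore adjust with only $\kappa^{-1/(2\beta)}$ lags, on both sides of the edge.
Each adjustment has bias of order $\sqrt{\kappa}$, and only the product of the two biases matters.
The cost is $\kappa^{-2-1/(2\beta)}$ samples, which a single edge already requires.

\subsection{Estimation of the Group Norm}

Let $D$ be a set of $m\geq 1$ nodes outside $A$.
Given an accuracy $r\in(0,1)$ and a power of two $n$, let:
\begin{align*}
K=\lceil r^{-1/\beta}\rceil \; , \quad L=\lceil r^{-1/(2\beta)}\rceil \; , \quad L_0=\lceil r^{-1/(4\beta)}\rceil \; , \quad R=\max(2,\lceil 4\beta\rceil) \; ,
\end{align*}
and $J=2R+2$.
The number of lags $K$ plays the role of the number of tasks.
Cut $4Jn$ consecutive observations of the signals in $A\cup D$ into blocks of length $n$, and keep the even-numbered blocks.
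This gives $2J$ \emph{segments}, each extended by zero.
From the first $J$ segments we compute a vector $U$ as follows, using every segment once.
The constants $C_1$ and $C_2$ are fixed in the proof.

\begin{enumerate}[a)]
\item Replace each segment by its Euclidean projection on the convex set of sequences $x$, on the same time interval, with $[x]_{4L}\leq C_1\sqrt n$.

\item Take $R$ segments $x_0,\dots,x_{R-1}$, restricted to $A$.
Let $\Sh_0=\VP_{L_0}\Per(x_0,x_0)/n$, and $\Sh_k=\VP_L\Per(x_k,x_k)/n$ for $k\geq 1$.
Clip the eigenvalues of $\Sh_0(\theta)$ to $[1/(2\Lambda),2\Lambda]$, and let $P(\theta)$ be the inverse of the result.
Set:
\begin{align}\label{eq:filter}
F=\VP_L\Big(\sum_{k=0}^{R-1}(I-P\Sh_1)\cdots(I-P\Sh_k)P\Big) \; .
\end{align}

\item Compute $F'$ in the same way from $R$ other segments.
With one more segment $x'$, set $G=(\VP_L\Per(x'_D,x'_A)/n)F'$.

\item With the last segment $x$, form $y=F_{i\cdot}*x_A$ and $z=x_D-G*x_A$.
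Project each on the set of sequences, on the time interval enlarged by $4L$ at both ends, with $[\cdot]_K\leq C_2\sqrt n$.
Set:
\begin{align}\label{eq:U}
U=\big(G_{\cdot i}[h]+\Per(z,y)[h]/n\big)_{|h|\leq K}\in\R^{m(2K+1)} \; .
\end{align}
\end{enumerate}
All the functions above take conjugate values at $\pm\theta$, so their coefficients are real.
Compute $U'$ likewise from the last $J$ segments, and define:
\begin{align*}
W(S,D)=\langle U,U'\rangle \; .
\end{align*}
Next, we show that this statistic behaves as in a Gaussian sequence model, although its terms come from one dependent trajectory.

\begin{theorem}\label{thm:norm}
Let Assumption \ref{asm:spectrum} hold.
There is a constant $r_*\in(0,1/e]$ with the following property.
Let $0<\eps\leq r\leq r_*$, let $|A\cup D|\leq\eps^{-2}$, and assume:
\begin{align}\label{eq:n}
n\geq L\eps^{-2}+K(m+\log(1/\eps))+\eps^{-1/\beta} \; .
\end{align}
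Then there are deterministic numbers $\nu_j\geq 0$, which do not depend on $D$, such that:
\begin{align}\label{eq:bias}
\textstyle\sum_{j\notin A}(\nu_j-b_j(S))^2\leq Cr^2 \; .
\end{align}
Furthermore, for $\nu^2=\sum_{j\in D}\nu_j^2$ and every $t\geq 2$, with probability at least $1-e^{-t}$:
\begin{align}\label{eq:deviation}
|W(S,D)-\nu^2|\leq\frac{\nu^2}{2}+C\Big(m\eps^2+\frac{\sqrt{mKt}+t}{n}\Big) \; .
\end{align}
\end{theorem}
\noindent(All proofs are in Appendix \ref{sec:proofs}.)

\subsection{Sufficient Number of Samples}

Let $\eps=\eta\kappa/(2\Lambda)$ for a small constant $\eta$, and let $n$ be the largest power of two with $4Jn\leq T$.
Compute $W(S,D)$ with accuracy $r=\eps\sqrt{|D|}$.
We say that a set $S$ with $|S|\leq d$ \emph{passes} if $W(S,D)<\tau|D|$ for every $D$ outside $S\cup\{i\}$ with $1\leq|D|\leq d$.
The estimated neighborhood of $i$ is a passing set of smallest size.

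\begin{theorem}\label{thm:upper}
Let Assumptions \ref{asm:spectrum} and \ref{asm:edges} hold.
If the sample size satisfies:
\begin{align}\label{eq:upper}
T\geq C\Big(\frac{\log(N/\delta)}{\kappa^2}+\frac{\sqrt{\log(N/\delta)}}{\kappa^{2+1/(2\beta)}}+\frac{\log(1/\kappa)}{\kappa^{1/\beta}}\Big) \; ,
\end{align}
then all neighborhoods are recovered with probability at least $1-\delta$.
\end{theorem}

For $\beta>1/4$ we have $1/\beta<2+1/(2\beta)$, and the second term absorbs the third.
The proof applies Theorem \ref{thm:norm} only to subprocesses of at most $2d+1$ signals.
Thus, for bounded degree, entrywise smoothness of $\Sigma$ is enough.

\subsection{Comparison to Estimating Each Task}

A spectral estimate with $K$ lags has bias of order $K^{-\beta}$ and noise of order $\sqrt{K/T}$ in each entry.
Making both smaller than $\kappa$ takes $K\asymp\kappa^{-1/\beta}$ and $T\gtrsim K/\kappa^2$.
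Eq.~\eqref{eq:rate} replaces $K$ in this bound by $\sqrt{K\log N}+\log N$.
Thus, when $\beta>1/4$ and $\log N\ll K$, the graph is recovered while the noise in such an estimate is still much larger than the weakest edges.

\subsection{Information-Theoretic Lower Bound}

Here, we bound from below the sample size of every algorithm.
The ensemble uses disjoint node pairs, as in the failure analysis of \citet{Honorio12}.
We activate one pair and give it independent signs on different frequency bands.

\begin{theorem}\label{thm:lower}
Suppose that an algorithm recovers the graph with probability at least $1-\delta$ for every process that satisfies Assumptions \ref{asm:spectrum} and \ref{asm:edges} and has at most one edge.
Then:
\begin{align}\label{eq:lower}
T\geq c\Big(\frac{\log(N/\delta)}{\kappa^2}+\frac{\sqrt{\log(N/\delta)}}{\kappa^{2+1/(2\beta)}}+\frac{1}{\kappa^{1/\beta}}\Big) \; .
\end{align}
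\end{theorem}

For $\beta>1/4$, Eq.~\eqref{eq:upper} and Eq.~\eqref{eq:lower} agree up to a constant, simultaneously in $N$, $d$, $\kappa$ and $\delta$.
In particular, for fixed $\delta$, the bound $\kappa^{-2}\log N$ of \citet{Hannak14} is of the right order on this class if and only if $\log N\gtrsim\kappa^{-1/\beta}$.

\section{Greedy Block Selection Method}\label{sec:greedy}

In this section, we remove the exhaustive search.
We use forward selection followed by pruning, in the spirit of \citet{Johnson12}, but add a whole block of nodes in each round.
Every round uses a new stretch of the trajectory.
Early rounds need fewer lags, so the dominant costs form a geometric series.

Let $\eps=\eta\kappa/(2\Lambda)$ as before, let $\alpha=1-1/(4\Lambda^2)$, and let $\ell^*$ be the least integer with $\alpha^{\ell^*}<\kappa^2/\Lambda^2$.
For $\ell=0,\dots,\ell^*$ and a large constant $C_3$, let:
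\begin{align*}
r_\ell=\eta\alpha^{\ell/2} \; , \quad K_\ell=\lceil r_\ell^{-1/\beta}\rceil \; , \quad t_\ell=C_3(\log(N/\delta)+\ell^*-\ell) \; .
\end{align*}
Let $n_\ell$ be the least power of two that satisfies Eq.~\eqref{eq:n} with $r=r_\ell$ and $m=1$, and is at least $\eps^{-2}(\sqrt{K_\ell t_\ell}+t_\ell)$.
Split the trajectory into consecutive windows of lengths $4Jn_\ell$.
Let $W_\ell$ be the statistic computed on window $\ell$ with accuracy $r_\ell$.

\begin{algorithm}[h]
\caption{Greedy block selection of the neighborhood of node $i$.}
\label{alg:greedy}
\begin{algorithmic}
\STATE Initialize $S=\emptyset$
\FOR{$\ell=0,\dots,\ell^*-1$}
\STATE $S\leftarrow S\cup\{j\notin S\cup\{i\}\mid W_\ell(S,\{j\})\geq\tau\}$
\STATE Stop and report failure if $|S|+2>\eps^{-2}$
\ENDFOR
\STATE {\bfseries Output:} $\{j\in S\mid W_{\ell^*}(S\setminus\{j\},\{j\})\geq\tau\}$
\end{algorithmic}
\end{algorithm}

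\begin{theorem}\label{thm:greedy}
Let Assumptions \ref{asm:spectrum} and \ref{asm:edges} hold.
If the sample size satisfies:
\begin{align}\label{eq:greedy}
T\geq C\Big(\frac{\log(1/\kappa)\log(N/\delta)}{\kappa^2}+\frac{\sqrt{\log(N/\delta)}}{\kappa^{2+1/(2\beta)}}+\frac{\log(1/\kappa)}{\kappa^{1/\beta}}\Big) \; ,
\end{align}
then Algorithm \ref{alg:greedy} recovers all neighborhoods with probability at least $1-\delta$.
\end{theorem}

The algorithm does not use $d$.
Its running time for all nodes is $N^2$ times a polynomial in $T$ (Appendix \ref{sec:algorithm}).
Its rate is optimal whenever $\beta>1/4$ and $\log(N/\delta)\leq\kappa^{-1/\beta}/\log^2(1/\kappa)$.

\section{Concluding Remarks}\label{sec:conclusions}

We determined, up to constants, the length of trajectory needed to recover the graph of a well-conditioned stationary Gaussian process of smoothness $\beta>1/4$.
Smoothness changes the rate, while the degree does not.

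Two logarithmic gaps remain.
For $\beta\leq 1/4$, the third terms of our upper and lower bounds differ by $\log(1/\kappa)$.
For exponentially large $N$, the polynomial-time method loses at most the same factor.
We have not optimized the dependence on $\mu$ and $\Lambda$, and we report no experiments.
Adaptation to unknown smoothness and the extension to non-Gaussian processes are natural next questions.

\appendix

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:norm}}

We begin with three lemmas.
The operator $\Fej_L$ is convolution with a nonnegative kernel of average one.
The multipliers of $\VP_L$ lie in $[0,1]$, equal one for $|h|\leq L$, and vanish for $|h|\geq 2L$.
Hence:
\begin{align*}
\|\VP_LF\|_\infty\leq 3\|F\|_\infty \; , \quad \|\VP_LF\|_{L^2}\leq\|F\|_{L^2} \; , \quad \|F-\VP_LF\|_\infty\leq 4\Err_L(F) \; .
\end{align*}
The first lemma is standard approximation theory, cf., \citep{Grochenig13}.
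We include a proof because the constants must not depend on the dimension.

\begin{lemma}\label{lem:approx}
Under Assumption \ref{asm:spectrum}, $\Err_L(\Theta)+\Err_L(B)\leq CL^{-\beta}$ for all $L\geq 1$.
If $n$ is a power of two, then $\|\Sigma-\Fej_n\Sigma\|_\infty\leq Cn^{-\min(\beta,1/2)}$.
\end{lemma}
\begin{proof}
Let $e_L=\Err_L(\Theta)\leq\Lambda$.
Truncate the series $\Theta=\Lambda^{-1}\sum_k(I-\Sigma_{AA}/\Lambda)^k$ and replace $\Sigma_{AA}$ by a polynomial approximant.
This shows that $e_L\to 0$ at a rate that depends only on $\beta,\mu,\Lambda$.

Let $Q$ and $Q'$ be best approximants of degree $L$ to $\Theta$ and $\Sigma_{AA}$.
We have:
\begin{align*}
\Theta-(2Q-QQ'Q)=(\Theta-Q)\Sigma_{AA}(\Theta-Q)+Q(Q'-\Sigma_{AA})Q \; ,
\end{align*}
and so $e_{3L}\leq\Lambda e_L^2+4\Lambda^2\mu L^{-\beta}$.
For $L\geq C$ we have $\Lambda e_L\leq 3^{-\beta}/2$, and thus $(3L)^\beta e_{3L}\leq L^\beta e_L/2+C$.
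Iteration and monotonicity give $e_L\leq CL^{-\beta}$.
Multiplying the approximants of $\Sigma_{\cdot A}$ and $\Theta$ gives the bound for $B$.

Finally, let $\beta'=\min(\beta,1/2)$ and $a_L=L^{\beta'}\|\Sigma-\Fej_L\Sigma\|_\infty$.
Since $\Fej_{2L}=(\Fej_L+\VP_L)/2$, we have $a_{2L}\leq(a_L+4\mu)/\sqrt 2$.
As $a_1\leq 2\Lambda$, the second claim follows.
\end{proof}

\begin{lemma}\label{lem:lags}
Let $x,y$ be finitely supported real vector sequences, and let $F$ be a matrix filter of degree at most $L$.
We have:
\begin{enumerate}[(i)]
\item $(\sum_{|h|\leq L}\|\Per(x,y)[h]\|^2)^{1/2}\leq\min([x]_L\|y\|,\|x\|[y]_L)$.
\item $\|\VP_L\Per(x,y)\|_\infty\leq 3[x]_L[y]_L$.
\item $\|F*x\|\leq\min(\|F\|_{L^2}[x]_L,\|F\|_\infty\|x\|)$ and $[F*x]_K\leq\|F\|_\infty[x]_{K+L}$.
\item $\|x\|\leq[x]_L\leq\sqrt{2L+1}\|x\|$ and $[x]_L^2\leq 3\|(2\Fej_{2L}+\Fej_L)\Per(x,x)\|_\infty$.
\end{enumerate}
\end{lemma}
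\begin{proof}
For (i), take real matrices $H_h$, $|h|\leq L$, with $\sum_h\|H_h\|^2=1$.
Then:
\begin{align*}
\textstyle\sum_h\langle H_h,\Per(x,y)[h]\rangle=\sum_t y(t)^{\rm T}\sum_hH_h^{\rm T}x(t+h)\leq\|y\|[x]_L \; ,
\end{align*}
by applying the definition of $[x]_L$ to each row.
The other bound is symmetric.

For (ii), let $\xi_x(t)=k^{-1/2}\sum_{u=0}^{k-1}x(t+u)e^{-\ii u\theta}$.
Expanding the product gives:
\begin{align}\label{eq:window}
\textstyle\Fej_k\Per(x,y)(\theta)=\sum_t\xi_x(t)\xi_y(t)^* \; .
\end{align}
For a unit vector $w$ and $k\leq 2L$, the sequence $w^*\xi_x$ is a shift of $a*x$ for a filter $a$ of unit norm and degree at most $L$.
Apply the Cauchy--Schwarz inequality with $k=L$ and $k=2L$.

Claim (iii) and the first part of (iv) follow from the definition, Parseval's identity and Young's inequality.
For the last claim, let $\phi\geq 0$ be the kernel of $2\Fej_{2L}+\Fej_L$.
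It has average $3$ and dominates the absolute value of the kernel of $\VP_L$.
A filter $a$ of degree at most $L$ satisfies $a=\VP_La$, and so:
\begin{align*}
|a(\theta)\hat x(\theta)|^2\leq 3\int_{\theta'}|a(\theta')\hat x(\theta)|^2\phi(\theta-\theta') \; .
\end{align*}
Averaging over $\theta$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gaussian}
Let $x$ be a zero-mean Gaussian sequence in $\R^p$, supported on $n$ consecutive times, whose covariance matrix has spectral norm at most $\sigma^2$.
Let $s\geq 1$ and $q=L(p+\log L+s)$.
With probability at least $1-e^{-s}$:
\begin{align*}
\|\VP_L(\Per(x,x)-\E\Per(x,x))\|_\infty\leq C\sigma^2(\sqrt{nq}+q) \text{\ \ \ and\ \ \ } [x]_L^2\leq C\sigma^2(n+q) \; .
\end{align*}
\end{lemma}
\begin{proof}
Fix $k\in\{L,2L\}$, a frequency $\theta$ and a unit vector $w\in\mathbb{C}^p$.
By Eq.~\eqref{eq:window}, $w^*\Fej_k\Per(x,x)(\theta)w=x^{\rm T}Qx$ for a real matrix $Q\succeq 0$ with $\tr\,Q=n$ and $\|Q\|_\op\leq k$.
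Its mean is at most $\sigma^2n$.
By Bernstein's inequality for weighted $\chi^2$ variables, it deviates from its mean by more than $C\sigma^2(\sqrt{nks'}+ks')$ with probability at most $2e^{-s'}$.

The spectral norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on a fixed net of $9^{2p}$ unit vectors.
The supremum of a trigonometric polynomial of degree less than $k$ is at most twice its maximum on $\lceil 4\pi k\rceil$ equally spaced points, by Bernstein's bound on its derivative.
Take a union bound with $s'=C(p+\log L+s)$.
This gives the first claim, and with Lemma \ref{lem:lags}(iv) the second.
\end{proof}

We can now prove the theorem.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:norm}}]
The proof has four parts.
We use the following fact about the dependence between segments.
The block Toeplitz operator of a function $H$ has norm at most $\|H\|_\infty$, and subtracting a polynomial of degree $n$ from $\Sigma$ does not change the lags beyond $n$.
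Thus, two sets of times at distance greater than $n$ have a cross-covariance matrix of norm at most $\mu n^{-\beta}\leq\mu\eps$.
The covariance matrix of any finite set of observations has eigenvalues in $[1/\Lambda,\Lambda]$.
Hence the largest canonical correlation $\varrho$ between the two sets satisfies:
\begin{align}\label{eq:canonical}
\varrho\leq\Lambda\mu\eps \; .
\end{align}

\medskip\noindent\emph{Part I.}
We show that $U$ is a bounded, even and $(C/\sqrt n)$-Lipschitz function of the data.
Let $\Delta$ denote the change of a quantity between two data sets at Euclidean distance $v$.
Projections on convex sets are $1$-Lipschitz.
After step a), Lemma \ref{lem:lags}(i) and (ii) show that every smoothed periodogram $\Sh$ in steps b) and c) satisfies:
\begin{align*}
\|\Sh\|_\infty\leq C \; , \quad \|\Delta\Sh\|_{L^2}\leq Cv/\sqrt n \; .
\end{align*}
Clipping eigenvalues is a Euclidean projection on a convex set of Hermitian matrices, and inversion is $4\Lambda^2$-Lipschitz on that set.
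So the same two bounds hold for $P$.
By changing one factor at a time, they hold for $F$ and $G$.
Lemma \ref{lem:lags}(iii) gives $\|\Delta y\|+\|\Delta z\|\leq Cv$.
After the projection in step d), Lemma \ref{lem:lags}(i) and (iv) give $\|\Delta U\|\leq Cv/\sqrt n$ and $\|U\|\leq C$.
Finally, changing the sign of the data leaves $F$ and $G$ unchanged and changes the signs of both $y$ and $z$.

\medskip\noindent\emph{Part II.}
We compare $U$ with an idealized version.
Let $\Gamma$ be the covariance matrix of the $J$ segments, and let $\Gamma_0$ be its block diagonal part.
The Toeplitz argument above gives $\|\Gamma-\Gamma_0\|_\op\leq 2\mu\eps$.
Since both matrices dominate $I/\Lambda$, we have $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_\op\leq C\eps$.
Write the data as $\Gamma^{1/2}g$ for a standard Gaussian vector $g$.
The vector $\Gamma_0^{1/2}g$ consists of \emph{independent} segments with the correct marginal laws.
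We mark by $\circ$ the quantities computed from it, omitting the projections in steps a) and d) but keeping the clipping in step b).
For every segment, $x-x^\circ$ is Gaussian with covariance of norm at most $C\eps^2$.

Let $s=\log(K/\eps^2)\leq C\log(1/\eps)$ and $\gamma=\min(1/4,1/(8\beta))$.
We claim that outside an event of probability $C\eps^2/K$:
\begin{align}
& [x]_{4L}+[x^\circ]_{4L}\leq C\sqrt n \; , \quad [x-x^\circ]_{4L}\leq C\eps\sqrt n && \text{for all segments,} \label{eq:good1}\\
& [x]_{K+4L}\leq C\sqrt n/\eps \; , \quad [x-x^\circ]_{K+4L}\leq C\sqrt n && \text{for the last segment,} \label{eq:good2}\\
& \|\Sh_0^\circ-\Sigma_{AA}\|_\infty\leq Cr^\gamma && \text{for both $F$ and $F'$,} \label{eq:good3}\\
& [y^\circ]_K+[z^\circ]_K\leq C\sqrt n \; . \label{eq:good4}
\end{align}
Here $x$ is a segment before projection.
All four follow from Lemma \ref{lem:gaussian} and Eq.~\eqref{eq:n}.
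In Eq.~\eqref{eq:good1} we have $q\leq CL\eps^{-2}\leq Cn$.
In Eq.~\eqref{eq:good2} we have $q\leq Cn\eps^{-2}$.

For Eq.~\eqref{eq:good3}, note that $\E\Per(x,x)/n$ is a submatrix of $\widetilde\Sigma=\Fej_n\Sigma$.
By Lemma \ref{lem:approx}, $\|\widetilde\Sigma-\Sigma\|_\infty\leq C\eps$.
So the bias is at most $C(L_0^{-\beta}+\eps)\leq Cr^{1/4}$, and the fluctuation is at most $C\sqrt{L_0/L}\leq Cr^{1/(8\beta)}$.

For Eq.~\eqref{eq:good4}, condition on the segments that define $F^\circ$ and $G^\circ$.
If they satisfy $[x^\circ]_{4L}\leq C\sqrt n$, then $\|F^\circ\|_\infty+\|G^\circ\|_\infty\leq C$.
The sequences $y^\circ$ and $z^\circ$ are then Gaussian, with dimension at most $m$, length at most $9n$ and covariance of norm at most $C$.
Here $q\leq CK(m+\log(1/\eps))\leq Cn$.

Assume now that Eqs.~\eqref{eq:good1}--\eqref{eq:good4} hold.
Choose $C_1$ to be the constant in Eq.~\eqref{eq:good1}, so that step a) changes nothing.
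By Lemma \ref{lem:lags}(ii), each smoothed periodogram is within $C\eps$ of its idealized version in $\|\cdot\|_\infty$.
By Eq.~\eqref{eq:good3}, no eigenvalue is clipped in either version if $r_*$ is small.
Thus:
\begin{align*}
\|F-F^\circ\|_\infty+\|G-G^\circ\|_\infty\leq C\eps \; .
\end{align*}
Before the projection in step d), we have $y-y^\circ=(F-F^\circ)_{i\cdot}*x_A+F^\circ_{i\cdot}*(x-x^\circ)_A$.
The same holds for $z$ with the filter $(-G,I)$, which has $m$ rows.
Lemma \ref{lem:lags}(iii), with Eq.~\eqref{eq:good2} and Eq.~\eqref{eq:good1} respectively, gives:
\begin{align*}
[y-y^\circ]_K+[z-z^\circ]_K\leq C\sqrt n \; , \quad \|y-y^\circ\|+\|z-z^\circ\|\leq C\eps\sqrt{mn} \; .
\end{align*}
By Eq.~\eqref{eq:good4}, we can choose $C_2$ so that the projection in step d) changes nothing.
Lemma \ref{lem:lags}(i) then gives $\|U-U^\circ\|\leq C\eps\sqrt m$.

It remains to handle the exceptional event.
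Let $X$ be the maximum of $[x^\circ]_{4L}/\sqrt n$ over the segments.
Lemma \ref{lem:lags} gives $\|U^\circ\|\leq C\sqrt{mK}(1+X)^{4R}$, and integrating the tail bound of Lemma \ref{lem:gaussian} gives $\E X^{8R}\leq C$.
By the Cauchy--Schwarz inequality and $\|U\|\leq C$:
\begin{align}\label{eq:coupling}
\|\E U-\E U^\circ\|\leq C\eps\sqrt m+C\sqrt{mK}\sqrt{\eps^2/K}\leq C\eps\sqrt m \; .
\end{align}

\medskip\noindent\emph{Part III.}
We compute $\E U^\circ$.
Let $\bar\Sigma=\VP_L\widetilde\Sigma$, so that $\|\bar\Sigma-\Sigma\|_\infty\leq C\sqrt r$.
By independence, the conditional mean of the sum in Eq.~\eqref{eq:filter} given $P^\circ$ is $\sum_{k<R}(I-P^\circ\bar\Sigma_{AA})^kP^\circ$.
Since $\|P^\circ\|_\infty\leq 2\Lambda$, this is within $C\sqrt r$ of:
\begin{align*}
\textstyle\sum_{k<R}(I-P^\circ\Sigma_{AA})^kP^\circ=\Theta-(I-P^\circ\Sigma_{AA})^R\Theta \; .
\end{align*}
By Eq.~\eqref{eq:good3} and $\gamma R\geq 1/2$, we have $\E\|I-P^\circ\Sigma_{AA}\|_\infty^R\leq C\sqrt r$.
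Let $\bar F=\E F^\circ$ and $\bar G=\bar\Sigma_{\cdot A}\bar F$.
With Lemma \ref{lem:approx}, we obtain:
\begin{align*}
\|\bar F-\Theta\|_\infty+\|\bar G-B\|_\infty\leq C\sqrt r \; .
\end{align*}
The filters $F^\circ$ and $G^\circ$ and the last segment are independent, and $\E G^\circ=\bar G_{D\cdot}$.
Thus, $\E U^\circ$ lists the coefficients $H_{ji}[h]$, for $j\in D$ and $|h|\leq K$, of the function:
\begin{align*}
H=\bar G+(\widetilde\Sigma_{\cdot A}-\bar G\widetilde\Sigma_{AA})\bar F^* \; ,
\end{align*}
which does not depend on $D$.
Replacing $\widetilde\Sigma$ by $\Sigma$ in this formula changes $H$ by at most $C\eps$.
Since $\Sigma_{\cdot A}=B\Sigma_{AA}$, the result is:
\begin{align*}
\bar G+(B-\bar G)\Sigma_{AA}\bar F^*=B+(B-\bar G)\Sigma_{AA}(\bar F-\Theta)^* \; .
\end{align*}
The two biases multiply, and so $\|H-B\|_\infty\leq Cr$.

Define $\nu_j^2=\sum_{|h|\leq K}H_{ji}[h]^2$.
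The column $B_{\cdot i}$ is within $\Err_K(B)\leq Cr$ of its Fourier truncation at degree $K$, in $L^2$.
Hence it is within $Cr$ of the truncation of $H_{\cdot i}$.
The triangle inequality in each coordinate gives Eq.~\eqref{eq:bias}.
By Eq.~\eqref{eq:coupling}, we also have:
\begin{align}\label{eq:mean}
\big|\|\E U\|-\nu\big|\leq C\eps\sqrt m \; .
\end{align}

\medskip\noindent\emph{Part IV.}
We prove concentration by a Hanson--Wright argument for Lipschitz images of Gaussian vectors, cf., \citep{Adamczak15}.
For a standard Gaussian vector $g$, a locally Lipschitz function $f$ and $t\geq 2$, we have \citep{Pisier86}:
\begin{align}\label{eq:pisier}
(\E|f(g)-\E f(g)|^t)^{1/t}\leq C\sqrt t\,(\E\|\nabla f(g)\|^t)^{1/t} \; .
\end{align}
By Part I, $Y=(U,U')$ is a $(C/\sqrt n)$-Lipschitz function of a standard Gaussian vector.
By stationarity, $\E U'=\E U$.
Eq.~\eqref{eq:pisier} shows that each coordinate of $Y$ has variance at most $C/n$.
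Applied to $\|Y\|$, it then gives:
\begin{align*}
(\E\|Y\|^t)^{1/t}\leq C\big(\|\E U\|+\sqrt{mK/n}+\sqrt{t/n}\big) \; .
\end{align*}
Since $\|\nabla W\|\leq C\|Y\|/\sqrt n$, Eq.~\eqref{eq:pisier} and Markov's inequality give, with probability at least $1-e^{-t}$:
\begin{align}\label{eq:concentration}
|W-\E W|\leq C\Big(\|\E U\|\sqrt{t/n}+\frac{\sqrt{mKt}+t}{n}\Big) \; .
\end{align}

Finally, we bound the covariance of the two halves by the argument of \citet{Gebelein41}.
In canonical coordinates, the halves are standard Gaussian vectors with a diagonal cross-covariance.
Two normalized Hermite polynomials, one in each half, are uncorrelated unless they have the same multi-index.
In that case their correlation is at most $\varrho^k$ in absolute value, where $k$ is the degree.
Every coordinate of $U$ is even, so it has no component of degree one.
By Eq.~\eqref{eq:canonical}:
\begin{align*}
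\big|\E W-\|\E U\|^2\big|\leq C\varrho^2mK/n\leq C\eps^2 \; .
\end{align*}
Combining this with Eq.~\eqref{eq:mean}, Eq.~\eqref{eq:concentration} and the arithmetic-geometric mean inequality proves Eq.~\eqref{eq:deviation}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We first relate the group norms to the graph.
Let $f(S)=\int(\omega_{ii}-\Theta_{ii})$, with $\Theta$ as in Eq.~\eqref{eq:coef}.

\begin{lemma}\label{lem:population}
Let Assumptions \ref{asm:spectrum} and \ref{asm:edges} hold.
We have $0\leq f(S)\leq\Lambda$, and for every $D$ outside $A$:
\begin{align}\label{eq:gain}
\textstyle\Lambda^{-1}\sum_{j\in D}b_j(S)^2\leq f(S)-f(S\cup D)\leq\Lambda\sum_{j\in D}b_j(S)^2 \; .
\end{align}
If $S\supseteq\Nb$, then $f(S)=0$ and all $b_j(S)$ vanish.
In general, for $M=\Nb\setminus S$:
\begin{align}\label{eq:missing}
\textstyle\sum_{j\in M}b_j(S)^2\geq 12\tau|M| \text{\ \ \ and\ \ \ } f(S)\geq|M|\kappa^2/\Lambda \; .
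\end{align}
\end{lemma}
\begin{proof}
Let $Q=\Sigma_{DD}-\Sigma_{DA}\Theta\Sigma_{AD}$, whose eigenvalues lie in $[1/\Lambda,\Lambda]$.
By block inversion, column $i$ of the inverse of $\Sigma_{A\cup D,A\cup D}$ has diagonal entry $\Theta_{ii}+B_{Di}^*Q^{-1}B_{Di}$, and entries $-Q^{-1}B_{Di}$ on $D$.
This proves Eq.~\eqref{eq:gain}.

If a set $A'$ contains $\Nb\cup\{i\}$, then $\Sigma_{A'A'}\Omega_{A'i}$ is the $i$-th unit vector.
So column $i$ of $(\Sigma_{A'A'})^{-1}$ equals $\Omega_{A'i}$.
Thus $f(S)=0$ for $S\supseteq\Nb$, and Eq.~\eqref{eq:gain} then forces $b_j(S)=0$.

In general, taking $D=M$ gives $B_{Mi}=-Q\Omega_{Mi}$ and $f(S)=\int\Omega_{Mi}^*Q\Omega_{Mi}$.
Since $\|\Omega_{Mi}\|_{L^2}^2\geq|M|\kappa^2$, Eq.~\eqref{eq:missing} follows.
Finally, $f(S)\leq\int\omega_{ii}\leq\Lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
First, we check the hypotheses of Theorem \ref{thm:norm} for $m\leq d$ and $r=\eps\sqrt m$.
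For small $\eta$, we have $r\leq\eta/2\leq r_*$ and $2d+1\leq\eps^{-2}$.
Moreover, $L\leq 2\eps^{-1/(2\beta)}$, $K\leq 2\eps^{-1/\beta}$ and:
\begin{align*}
Km\leq 2m^{1-1/(2\beta)}\eps^{-1/\beta}\leq 2\max(\eps^{-1/\beta},\eps^{-2}) \; .
\end{align*}
So Eq.~\eqref{eq:upper} implies Eq.~\eqref{eq:n}.

Next, we count candidate sets by their number of errors, as in \citep{Wainwright09}.
We need only two kinds of triples $(i,S,D)$.
In the first kind, $S=\Nb$ and $D$ is arbitrary.
In the second kind, $S\neq\Nb$, $|S|\leq|\Nb|$ and $D=\Nb\setminus S$, so that $D\neq\emptyset$ and $|S\setminus\Nb|\leq|D|$.
There are at most $2N^{2m+1}\leq N^{4m}$ such triples with $|D|=m$.
Apply Theorem \ref{thm:norm} to each of them with $t=5m\log(N/\delta)$.
The total probability of failure is at most $\sum_{m\geq 1}N^{4m}(\delta/N)^{5m}\leq\delta$.

Once $\eta$ is fixed, Eq.~\eqref{eq:upper} with a large constant gives $(\sqrt{mKt}+t)/n\leq m\eps^2$.
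For the first kind, Lemma \ref{lem:population} and Eq.~\eqref{eq:bias} give $\nu^2\leq Cm\eps^2$, and so $W\leq Cm\eps^2$.
For the second kind, they give $\nu^2\geq 6m\tau-Cm\eps^2$, and so $W\geq 3m\tau-Cm\eps^2$.
These constants do not depend on $\eta$, and $\eps^2=3\eta^2\tau$.
Thus, for small $\eta$, the set $\Nb$ passes and no other set of at most the same size does.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
In this proof, let $K=\lfloor(\mu/(2\kappa))^{1/\beta}/2\rfloor\geq 1$.

\medskip\noindent\emph{Part I.}
We construct the ensemble.
Let $\P_0$ be the law of white noise, whose graph is empty.
Fix $\lfloor N/2\rfloor$ disjoint pairs of nodes.
Each alternative changes the cross-spectrum of one pair to a trigonometric polynomial $\psi$ with real coefficients, degree less than $2K$, $\|\psi\|_\infty\leq 2\kappa$ and $\|\psi\|_{L^2}\geq\kappa$.
The eigenvalues then lie in $[1/2,3/2]$.
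We have $\Err_L(\Sigma)\leq 2\kappa\leq\mu L^{-\beta}$ for $L<2K$, and $\Err_L(\Sigma)=0$ otherwise.
The only edge has weight $-\psi/(1-|\psi|^2)$.
So both assumptions hold.

The choice $\psi=\kappa e^{-\ii K\theta}$ gives the same data distribution as $\P_0$ if $T\leq K$.
Hence $T>K$, which is the third term in Eq.~\eqref{eq:lower}.

For the other terms, let $\phi$ be the kernel of $\Fej_{2K}$.
For $k=1,\dots,K$, let $\theta_k=\pi(2k-1)/(2K)$ and:
\begin{align*}
\phi_k(\theta)=\big(\phi(\theta-\theta_k)+\phi(\theta+\theta_k)\big)/(2K) \; .
\end{align*}
The $2K$ points $\pm\theta_k$ are equally spaced.
Thus $\phi_k\geq 0$, $\sum_k\phi_k=1$ and $\int\phi_k=1/K$.
For $s\in\{-1,+1\}^K$, let $\psi_s=2\kappa\sum_ks_k\phi_k$, so that $\|\psi_s\|_\infty\leq 2\kappa$.
For $|h|\leq 2K$, its coefficients are $2\kappa(1-|h|/(2K))\hat s_h$, where $\hat s_h=K^{-1}\sum_ks_k\cos(h\theta_k)$.
The discrete Parseval identity gives $\sum_{-K<h\leq K}\hat s_h^2=1$, and hence $\|\psi_s\|_{L^2}\geq\kappa$.
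Let $\P_1$ be the mixture over a uniform pair and a uniform $s$.

\medskip\noindent\emph{Part II.}
We bound the $\chi^2$ divergence of $\P_1$ from $\P_0$.
Take Gaussian laws with covariances $I+Z$ and $I+Z'$, where $\|Z\|_\op,\|Z'\|_\op\leq 1/2$.
The product of their likelihood ratios has mean $\det(I-ZZ')^{-1/2}$ under $\P_0$.
This equals one for two different pairs.
For the same pair it equals $\det(I-Q_sQ_{s'})^{-1}$, where $Q_s$ is the symmetric $T\times T$ Toeplitz matrix of $\psi_s$.
Thus:
\begin{align*}
\chi^2=\frac{e^\Psi-1}{\lfloor N/2\rfloor} \text{\ \ \ for\ \ \ } \Psi=\log\E_{s,s'}\det(I-Q_sQ_{s'})^{-1} \; .
\end{align*}
Since $\|Q_sQ_{s'}\|_\op\leq 4\kappa^2\leq 1/4$, the series of the logarithm gives:
\begin{align*}
-\log\det(I-Q_sQ_{s'})\leq\tr(Q_sQ_{s'})+16T\kappa^4=4\kappa^2s^{\rm T}\Phi s'+16T\kappa^4 \; ,
\end{align*}
where $\Phi$ is the Gram matrix of the Toeplitz matrices of $\phi_1,\dots,\phi_K$.
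By Jensen's inequality, $a^{\rm T}\Phi a\leq T\int(\sum_ka_k\phi_k)^2\leq T\|a\|^2/K$ for all $a\in\R^K$.
Hence $s^{\rm T}\Phi s'\leq T$, and:
\begin{align*}
\E_{s'}e^{4\kappa^2s^{\rm T}\Phi s'}\leq e^{8\kappa^4\|\Phi s\|^2}\leq e^{8\kappa^4T^2/K} \; .
\end{align*}
Using $\kappa\leq 1/4$ and $T>K$, we get $\Psi\leq\min(5\kappa^2T,24\kappa^4T^2/K)$.

\medskip\noindent\emph{Part III.}
The event that the algorithm returns a nonempty graph has probability at most $\delta$ under $\P_0$, and at least $1-\delta$ under $\P_1$.
The Cauchy--Schwarz inequality gives $1-2\delta\leq\sqrt{\delta\chi^2}$.
Therefore:
\begin{align*}
\Psi\geq\log(1+N/(12\delta))\geq\textstyle\frac{1}{12}\log(N/\delta) \; .
\end{align*}
Comparing with Part II and using $K\geq c\kappa^{-1/\beta}$ gives the first two terms in Eq.~\eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:greedy}}

\begin{proof}
Note that $\eps\leq r_{\ell^*}<2\eps$, so $\eps\leq r_\ell\leq r_*$ for small $\eta$.
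Let $S_\ell$ be the set held at the start of round $\ell$.

\medskip\noindent\emph{Part I.}
We control the dependence between rounds.
For a fixed set $S$ with $|S|+2\leq\eps^{-2}$, let $E_S$ be the event that Eq.~\eqref{eq:deviation}, with $t=t_\ell$, fails for a statistic that round $\ell$ would compute from $S$.
Then $\P[E_S]\leq Ne^{-t_\ell}$.

The event $S_\ell=S$ depends only on earlier windows, and window $\ell$ begins with a discarded block of length $n_\ell$.
So Eq.~\eqref{eq:canonical} applies.
We use Gaussian hypercontractivity \citep{Nelson73} in its two-function form.
If two jointly Gaussian vectors have largest canonical correlation at most $\varrho$, then events $E$ and $E'$, determined by one vector each, satisfy $\P[E\cap E']\leq\P[E]^{1/(1+\varrho^2)}\P[E']^{1/2}$.

There are at most $N^{\eps^{-2}}$ possible sets $S$.
By H\"older's inequality:
\begin{align*}
\sum_S\P[S_\ell=S,E_S]\leq\sqrt{Ne^{-t_\ell}}\sum_S\P[S_\ell=S]^{1/(1+\varrho^2)}\leq\sqrt{Ne^{-t_\ell}}\,N^{\varrho^2/\eps^2} \; .
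\end{align*}
The last exponent is at most $\Lambda^2\mu^2$.
For large $C_3$, the bound is at most $\delta 2^{\ell-\ell^*-1}/N$.
Sum over all rounds and nodes.
By the choice of $n_\ell$, and for small $\eta$, with probability at least $1-\delta$ every computed statistic satisfies:
\begin{align*}
|W-\nu_j^2|\leq\nu_j^2/2+C\eps^2\leq(\nu_j^2+\tau)/2 \; .
\end{align*}
On this event:
\begin{align}\label{eq:decision}
W\geq\tau\Rightarrow\nu_j^2\geq\tau/3 \; , \qquad W<\tau\Rightarrow\nu_j^2<3\tau \; .
\end{align}

\medskip\noindent\emph{Part II.}
We show by induction that $f(S_\ell)\leq\Lambda\alpha^\ell$ and that the algorithm does not stop early.
Write $b_j=b_j(S_\ell)$ and $M=\Nb\setminus S_\ell$, and let $D$ be the block added in round $\ell<\ell^*$.
By Eq.~\eqref{eq:decision}, Eq.~\eqref{eq:bias} and Eq.~\eqref{eq:missing}:
\begin{align*}
\textstyle\sum_{j\in M\setminus D}b_j^2\leq 6\tau|M|+Cr_\ell^2\leq\frac12\sum_{j\in M}b_j^2+Cr_\ell^2 \; .
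\end{align*}
Eq.~\eqref{eq:gain} gives $\sum_{j\in M}b_j^2\geq f(S_\ell)/\Lambda$, and therefore $\sum_{j\in D}b_j^2\geq f(S_\ell)/(2\Lambda)-Cr_\ell^2$.
A second use of Eq.~\eqref{eq:gain} gives, for small $\eta$:
\begin{align*}
f(S_{\ell+1})\leq\big(1-1/(2\Lambda^2)\big)f(S_\ell)+C\eta^2\alpha^\ell\leq\Lambda\alpha^{\ell+1} \; .
\end{align*}
Moreover, by Eq.~\eqref{eq:decision}, Eq.~\eqref{eq:bias} and Eq.~\eqref{eq:gain}:
\begin{align*}
\textstyle|D|\leq(3/\tau)\sum_{j\in D}\nu_j^2\leq(6/\tau)(\Lambda f(S_\ell)+Cr_\ell^2)\leq C\alpha^\ell/\kappa^2 \; .
\end{align*}
These sizes sum to at most $C/\kappa^2$, with $C$ independent of $\eta\leq 1$.
So the size limit is never exceeded if $\eta$ is small.

It follows that $f(S_{\ell^*})<\kappa^2/\Lambda$, and Eq.~\eqref{eq:missing} gives $S_{\ell^*}\supseteq\Nb$.
Consider the last step for a node $j\in S_{\ell^*}$.
If $j\notin\Nb$, then $b_j(S_{\ell^*}\setminus\{j\})=0$, and so $\nu_j^2\leq C\eps^2<\tau/3$.
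If $j\in\Nb$, then $b_j(S_{\ell^*}\setminus\{j\})^2\geq 12\tau$, and so $\nu_j^2\geq 6\tau-C\eps^2\geq 3\tau$.
By Eq.~\eqref{eq:decision}, the output is $\Nb$.

\medskip\noindent\emph{Part III.}
We add up the lengths of the windows.
We have $\ell^*\leq C\log(1/\kappa)$ and $K_\ell\leq 2\eps^{-1/\beta}\alpha^{(\ell^*-\ell)/(2\beta)}$.
The value of $L$ in round $\ell$ is at most $2\sqrt{K_\ell}$.
Summing the geometric series gives:
\begin{align*}
\sum_\ell n_\ell\leq C\Big(\frac{\ell^*(\log(N/\delta)+\ell^*)}{\eps^2}+\frac{\sqrt{\log(N/\delta)}}{\eps^{2+1/(2\beta)}}+\frac{\log(1/\eps)}{\eps^{1/\beta}}\Big) \; .
\end{align*}
Since $(\ell^*)^2\leq C\kappa^{-1/(2\beta)}$, the windows fit in a trajectory that satisfies Eq.~\eqref{eq:greedy}.
\end{proof}

\section{Algorithmic Details}\label{sec:algorithm}

Over all nodes, Algorithm \ref{alg:greedy} evaluates at most $N^2(\ell^*+1)$ statistics.
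Each involves at most $\eps^{-2}\leq T$ signals.
The projections in steps a) and d) minimize a Euclidean distance under one spectral-norm constraint, so they are semidefinite programs of size polynomial in $T$.
The function inside Eq.~\eqref{eq:filter} has a Lipschitz constant in $\theta$ that is polynomial in $T$, so its Fourier coefficients can be found by quadrature.
The other steps are products of trigonometric polynomials.
All steps are stable by Part I of the proof of Theorem \ref{thm:norm}.
Thus, each statistic can be computed to within $\eps^2$ in time polynomial in $T$, and this error is absorbed in Eq.~\eqref{eq:deviation}.

\end{document}
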